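# A short proof of near optimality for least-squares problems with stochastic uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider least-squares problems with random data, in which the expected residual is replaced by its empirical mean over $N$ independent samples. Suppose that a minimizer of the expected residual lies in a ball $\mathcal X\subset\mathbb R^n$ on which every realization of the residual varies by at most $V$. Calafiore and Dabbene gave an explicit sample size for which, with probability at least $1-\alpha$, an empirical minimizer that lies in $\mathcal X$ is $\varepsilon V$-suboptimal. We give a short, self-contained proof of their theorem, based on one interpolation identity, one comparison of volumes and the scalar Hoeffding inequality. It uses no combinatorial dimension, net, Lipschitz estimate or vector-valued concentration. Under the same assumptions, it yields the smaller sample size $98\,\varepsilon^{-2}\,(\ln(4/\alpha)+n\ln 3)$.

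*Keywords:* Least-squares; Uncertainty; Randomized algorithms; Sample complexity; Remez inequality

## 1. Introduction

When the data $A(\delta)\in\mathbb R^{m,n}$, $y(\delta)\in\mathbb R^m$ of a least-squares (LS) problem depend on a random parameter $\delta$, so does the residual

$$f(x,\delta)\doteq\|A(\delta)x-y(\delta)\|^2. \tag{1}$$

The problem of least-squares with stochastic uncertainty (LSSU) asks for a minimizer $x^*$ of $\phi(x)\doteq E_\delta[f(x,\delta)]$. This expectation is seldom available in closed form. One therefore draws $N$ independent samples of $\delta$ and computes a minimizer $\hat x_N$ of the empirical mean $\hat\phi$, which is an ordinary LS problem.

Calafiore and Dabbene [6, Theorem 2] determined a sample size that suffices for this purpose. Assume that $x^*$ lies in a ball $\mathcal X$ on which each $f(\cdot,\delta)$ varies by at most $V$. Let $\alpha,\varepsilon\in(0,1)$, and let

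$$N\ge\frac{128}{\varepsilon^2}\left[\ln\frac8\alpha+9n\left(\ln\frac{32\mathrm e}{\varepsilon}+\ln\ln\frac{32\mathrm e}{\varepsilon}\right)\right]. \tag{2}$$

Their theorem states that, with probability at least $1-\alpha$,

$$\hat x_N\in\mathcal X\quad\Longrightarrow\quad\frac{\phi(\hat x_N)-\phi(x^*)}{V}\le\varepsilon. \tag{3}$$

The difficulty is that $\hat x_N$ depends on the samples, so that an estimate of the sampling error at a fixed point does not apply to it. In [6], this is overcome by two substantial results of learning theory: a bound on the Vapnik–Chervonenkis dimension [10], and a uniform convergence theorem for classes of finite P-dimension [17]. Other routes to results of this type use nets or chaining [7,8,14], Rademacher averages [2], matrix inequalities [15], or entropy duality [18].

In this paper, we show that the estimate at a fixed point is enough. The sampling error is a quadratic function of $x$. If it is large at one point of $\mathcal X$, then it is fairly large on a fraction at least $1/(2\cdot3^n)$ of the volume of $\mathcal X$. But the expected size of that fraction is exponentially small in $N$, and Markov's inequality finishes the proof.

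The ingredients are classical. The geometric step is a weak form, for degree two, of the Remez inequality of Brudnyi and Ganzburg [5]. We prove it by the device used in the self-correction of polynomials [3,11,13], namely recovering the value at a given point from values along a line through it; see [1] for this device over the reals. Measuring a shrunken copy of a convex set in place of building a net is familiar from Blum and Kalai [4]. Averaging over the parameter and then applying Fubini's theorem and Markov's inequality is the first step of the PAC-Bayesian method of Catoni and others, as presented in [18]. Our contribution is to combine these ideas into a proof of (3), a combination that we have not found in the literature.

Section 1.1 fixes the assumptions. Section 2 contains the geometric lemma, and Section 3 the main result. Section 4 compares the argument with the alternatives, Section 5 evaluates the bound on an example, and Section 6 concludes.

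### 1.1. Notation and assumptions

The setting is that of [6]. The parameter $\delta$ takes values in a set $\Delta$, the data $A(\delta),y(\delta)$ are measurable, and $\phi$ is finite. The samples $\delta^{(1)},\dots,\delta^{(N)}$ are independent copies of $\delta$, and

$$\hat E_N[g(\delta)]\doteq\frac1N\sum_{i=1}^N g(\delta^{(i)}),\qquad \hat\phi(x)\doteq\hat E_N[f(x,\delta)].$$

A minimizer $x^*$ of $\phi$ is assumed to lie in the ball $\mathcal X\doteq\{x\in\mathbb R^n:\|x-x_0\|\le R\}$. We take $R>0$, since there is nothing to prove when $\mathcal X=\{x^*\}$. We also assume that, for some $V>0$,

$$f(x,\delta)-\min_{u\in\mathcal X}f(u,\delta)\le V,\qquad\forall x\in\mathcal X,\ \forall\delta\in\Delta. \tag{4}$$

Lebesgue measure on $\mathbb R^n$ is denoted by $\operatorname{vol}$.

The only concentration result we need is Hoeffding's inequality [9]: for a measurable $g:\Delta\to[-1,1]$ and $t>0$,

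$$\Pr\big\{|E_\delta[g]-\hat E_N[g]|>t\big\}\le2\mathrm e^{-Nt^2/2}. \tag{5}$$

For completeness, we recall its proof. The function $\psi(s)\doteq\ln E_\delta[\mathrm e^{s(g-E_\delta[g])}]$ has $\psi(0)=\psi'(0)=0$. Also $\psi''\le1$, because $\psi''(s)$ is the variance of $g$ under a reweighted distribution. Hence $\psi(\pm t)\le t^2/2$, and Markov's inequality bounds each tail by $\mathrm e^{N(t^2/2-t^2)}$.

## 2. Large values of quadratic functions

Every polynomial $p$ of degree at most two in one variable satisfies $p(0)=3p(\tfrac13)-3p(\tfrac23)+p(1)$, as one checks on $1,t,t^2$. Restricting to the segment from $x$ to $z$, we see that every polynomial $q$ of degree at most two on $\mathbb R^n$ satisfies

$$q(x)=3\,q\!\left(\frac{2x+z}{3}\right)-3\,q\!\left(\frac{x+2z}{3}\right)+q(z),\qquad\forall x,z\in\mathcal X. \tag{6}$$

The next lemma shows that such a function cannot be large at one point without being fairly large on a set of definite volume.

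**Lemma 1.** *Let $q:\mathcal X\to\mathbb R$ be a measurable function satisfying* (6)*, let $\varepsilon>0$, and let*

$$B\doteq\{u\in\mathcal X:|q(u)|>\varepsilon/7\}.$$

*If $|q(x)|>\varepsilon$ for some $x\in\mathcal X$, then $\operatorname{vol}(\mathcal X)\le2\cdot3^n\operatorname{vol}(B)$.*

**Proof.** Take any $z\in\mathcal X$. The three points on the right of (6) lie in $\mathcal X$, and the absolute values of their coefficients sum to $7$. Hence one of these points lies in $B$. Solving for $z$, we obtain

$$\mathcal X\subseteq(3B-2x)\ \cup\ \tfrac12(3B-x)\ \cup\ B.$$

Therefore $\operatorname{vol}(\mathcal X)\le\big(3^n+(3/2)^n+1\big)\operatorname{vol}(B)\le2\cdot3^n\operatorname{vol}(B)$. $\square$

## 3. Volume approach to expected value minimization

We can now state and prove the main result.

**Theorem 1.** *Under the assumptions of Section* 1.1*, let $\alpha,\varepsilon\in(0,1)$, and let*

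$$N\ge\frac{98}{\varepsilon^2}\left[\ln\frac4\alpha+n\ln3\right]. \tag{7}$$

*Then, with probability at least $1-\alpha$,*

$$\big|[\phi(x)-\phi(x^*)]-[\hat\phi(x)-\hat\phi(x^*)]\big|\le\varepsilon V,\qquad\forall x\in\mathcal X, \tag{8}$$

*and consequently* (3) *holds for every minimizer $\hat x_N$ of $\hat\phi$. In particular, these conclusions hold whenever $N$ satisfies* (2)*.*

**Proof.** For $x\in\mathcal X$, define

$$g(x,\delta)\doteq\frac{f(x,\delta)-f(x^*,\delta)}{V},\qquad q(x)\doteq E_\delta[g(x,\delta)]-\hat E_N[g(x,\delta)],$$

so that (8) reads $|q|\le\varepsilon$ on $\mathcal X$. By (4), $|g|\le1$. Each $g(\cdot,\delta)$ is a polynomial of degree at most two and so satisfies (6). By linearity, $q$ satisfies (6) as well.

Let $B$ be the set of Lemma 1, which now depends on the samples. By (5), each fixed $u\in\mathcal X$ belongs to $B$ with probability at most $2\mathrm e^{-N\varepsilon^2/98}$. Since $q(u)$ is jointly measurable in $u$ and the samples, Fubini's theorem gives

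$$E[\operatorname{vol}(B)]=\int_{\mathcal X}\Pr\{u\in B\}\,\mathrm du\le2\mathrm e^{-N\varepsilon^2/98}\operatorname{vol}(\mathcal X).$$

By Markov's inequality and (7),

$$\Pr\big\{2\cdot3^n\operatorname{vol}(B)\ge\operatorname{vol}(\mathcal X)\big\}\le4\cdot3^n\,\mathrm e^{-N\varepsilon^2/98}\le\alpha.$$

Outside this event, Lemma 1 gives $|q|\le\varepsilon$ on all of $\mathcal X$, which is (8). If $\hat x_N\in\mathcal X$, we evaluate (8) at $\hat x_N$ and use $\hat\phi(\hat x_N)\le\hat\phi(x^*)$ to obtain (3).

Finally, (2) implies (7), because $128>98$, $\ln(8/\alpha)>\ln(4/\alpha)$, $\ln(32\mathrm e/\varepsilon)>\ln3$ and $\ln\ln(32\mathrm e/\varepsilon)>0$. $\square$

**Remark 1.** The proviso $\hat x_N\in\mathcal X$ has the same meaning here as in the proof in [6]: the event that $\hat x_N$ lies in $\mathcal X$ and is not $\varepsilon V$-suboptimal has probability at most $\alpha$. If $\hat\phi$ is minimized over $\mathcal X$ instead of $\mathbb R^n$, the same proof applies and the proviso is automatically met.

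**Remark 2.** The proof uses neither the Euclidean shape of $\mathcal X$ nor the convexity of $f$. Theorem 1 therefore holds, with the same constants, for any compact convex set $\mathcal X\ni x^*$ with nonempty interior, and for any measurable loss with finite mean that satisfies (4) and is a polynomial of degree at most two in $x$.

## 4. Comparison with other approaches

Nothing in this section is used in the proof. We describe the work that the other routes known to us require in the present setting.

*Learning theory.* The proof in [6] is short only because it quotes [10] and [17]. A self-contained version would have to count sign patterns of polynomials, deduce a bound on covering numbers, and carry out a symmetrization argument. Lemma 1 and the Fubini step replace all of this.

*Nets.* The usual elementary argument [14] needs a Lipschitz constant, which is not among the assumptions and must first be extracted from (4). It then constructs a net, bounds its cardinality by a packing argument, applies (5) with a union bound, and transfers the estimate from the net to $\mathcal X$. This leaves a factor $\ln(1/\varepsilon)$. Removing it takes a further step, such as chaining [8] or the net lemma for quadratic forms [16, Chapter 4]. In our proof, the single inclusion in Lemma 1 does the work of the Lipschitz estimate, the net, the packing bound and the transfer, and no such factor arises.

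*Estimates on the coefficients.* One may instead bound the linear and quadratic coefficients of $f$ in terms of $V$ and $R$, and prove that their empirical means concentrate. This can be done by bounding the expected supremum and applying the bounded differences inequality [2,12], or by matrix concentration [15]. Either way, one needs norm estimates and a concentration theorem stronger than (5). Our proof never looks at the coefficients.

*Averaging over the parameter.* The closest probabilistic argument is that of [18, Section 2.1], which bounds the deviation of a sample covariance matrix without a net. It passes to a bilinear form, averages over pairs of small balls inside an enlarged domain, and uses the duality between entropy and moment generating functions. Identity (6) stays inside $\mathcal X$, treats linear and quadratic terms together, and needs no entropy.

*The Remez inequality.* The closest geometric result is that of [5]. For a polynomial $q$ of degree at most $d$, and a subset $G$ of positive measure of a convex body $\mathcal X$, it gives

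$$\sup_{\mathcal X}|q|\le T_d\!\left(\frac{1+\theta}{1-\theta}\right)\sup_G|q|,\qquad\theta\doteq\left(1-\frac{\operatorname{vol}(G)}{\operatorname{vol}(\mathcal X)}\right)^{1/n},$$

where $T_d$ is the Chebyshev polynomial. With $d=2$ and $\theta=1/3$, the constant is $T_2(2)=7$. Thus the direct proof of Lemma 1 loses only a factor of two in volume against this sharp inequality.

We do not claim that (7) is optimal. On a Euclidean ball, the heavier tools can give a better dependence on the dimension. Matrix concentration [15] makes it logarithmic, and for bounded convex Lipschitz losses [7] obtains a sample size of order $n/\varepsilon+1/\varepsilon^2$, up to logarithmic factors and at fixed confidence.

## 5. Numerical example

The examples in [6, Sections 5.1 and 5.2] have $n=3$, $\varepsilon=0.1$ and $\alpha=0.001$. For these values, bound (2) requires $3{,}115{,}043$ samples. Bound (7) reads

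$$N\ge9800\,(\ln4000+3\ln3),$$

and is met by $N=113{,}581$. The same guarantee is thus obtained with about $27$ times fewer samples.

## 6. Conclusions

We have reproved the finite sample theorem of Calafiore and Dabbene for the LSSU problem, under its original assumptions and with a smaller sample size. Because the residual is quadratic in the decision variable, a large sampling error at one point forces a comparable error on a definite fraction of the search set. Uniform convergence then follows by integrating Hoeffding's inequality over that set.
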